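# Learning the Propagator: Two Sharp Angles in the Stationary Kyle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vodret, Mastromatteo, Tóth and Benzaquen obtain the propagator model of price impact as the equilibrium of a stationary Kyle market, and compute it by letting the insider and the market maker respond to each other in turn. We determine how far this iteration can go. We work with summable kernels, without a lag cut-off, and with equilibria whose trading cost and order flow spectrum are strictly positive. Let $\phi$ be the largest phase of the Fourier transform of the equilibrium propagator. If $\phi<45^\circ$, the iteration converges locally. If $\phi>60^\circ$, the seeds that lead to the equilibrium are nowhere dense: an arbitrarily small change of any of them makes the iteration end in a kernel that allows price manipulation. Neither angle can be improved. With uncorrelated noise trades and AR(1) dividends, the threshold is a dividend autocorrelation of exactly $\sqrt3/2$. With AR(1) dividends and any fixed noise, $\phi$ tends to $90^\circ$ in the slow-dividend limit, which is the limit used to obtain diffusive prices. Enough damping always restores local convergence, but with a contraction factor of at least $\sin\phi$.

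**Keywords:** market microstructure, price impact, learning, Toeplitz operators.

## 1 Introduction

A rational expectations equilibrium describes a market in which everyone already knows everyone else's strategy. It is a more convincing description if agents who start from slightly wrong beliefs, and revise them in the light of what they observe, are led towards it [1].

The question is a natural one for price impact. In the propagator model [2] the price is a linear filter of the signed order flow,
$$p_t=\sum_{\tau\ge0}G_\tau\,q_{t-\tau}.$$
Traders optimise against the kernel $G$, and liquidity providers estimate it from the resulting flow. Vodret, Mastromatteo, Tóth and Benzaquen [3] derived such a rule as the equilibrium of a stationary version of Kyle's model [4], with general Gaussian dividends and noise trades. Outside the Markovian case their findings rest on an iterative solver [3, App. A]. Given a kernel, it computes the insider's best response, then the market maker's best response to that, and repeats. The solver is therefore also the simplest way in which the agents could learn the equilibrium. Its convergence was checked numerically on examples.

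The closest theoretical result that we know is due to Çetin and Larsen [5]. They proved that Kyle's finite-horizon equilibrium is locally stable under policy iteration with one or two trading dates, and not with three or more, whatever the parameters. The one-period case is also studied in [6] and [7]. For stationary markets, Bernhardt, Seiler and Taub [8] developed the frequency-domain formulation on which we build, and constructed equilibria for autoregressive values by a contraction argument. We know of no earlier stability or instability theorem for the solver of [3].

We show that its behaviour is largely decided by one number,
$$\phi=\max_\omega\Big|\arg\sum_{\tau\ge0}G_\tau e^{i\omega\tau}\Big|,$$
which we call the *angle* of the equilibrium. For the regular equilibria defined in Section 3, the outcome is as follows.

| Angle | Undamped solver |
|---|---|
| $\phi<45^\circ$ | always converges locally |
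| $45^\circ<\phi<60^\circ$ | stable and unstable equilibria both occur, at every such angle |
| $\phi>60^\circ$ | the basin of attraction is always nowhere dense |

With AR(1) dividends and any fixed noise, the slow-dividend regime in which [3] recovers diffusive prices lies in the last row. On the other hand, every regular equilibrium is locally attracting if the market maker revises the kernel slowly enough.

Section 2 fixes notations and Section 3 describes the market and the solver. Section 4 contains the general results. Section 5 relates them to the Kyle and propagator models. Section 6 solves a Markovian case and shows that both angles are sharp, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Notations

We identify a sequence $(b_\tau)$ with the function $b(z)=\sum_\tau b_\tau z^\tau$ on the unit circle $\mathbb T$, so that $z$ is the lag operator. The algebra of summable sequences is $\mathcal A$, with norm $\|\cdot\|_1$. A sequence is *causal* if it vanishes at negative lags. The causal parts of $\mathcal A$ and $L^2(\mathbb T)$ are $\mathcal A_+$ and $H^2$. We write $[b]_+$ for the part of $b$ at lags $\ge0$, and $\Pi b$ for the part at lags $\ge1$.

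Time reversal is $b^*(z)=b(1/z)$, and $\bar b$ is the pointwise complex conjugate. The two agree for real coefficients. All kernels of the model are real, and complex ones appear only as tools in the proofs. Integrals are over $\mathbb T$ with total mass one, and $\langle b,c\rangle=\int b\cdot\bar c$. Operators are written in sans serif, with adjoint $\dagger$.

We use three classical facts [9].

**(F1)** If $b\in\mathcal A$ is strictly positive, then $b=H\bar H$ with $H^{\pm1}\in\mathcal A_+$ and $H_0>0$. The equation $\Pi[bx]=\Pi y$ has the unique solution $x=H^{-1}\Pi[y/\bar H]$ supported on lags $\ge1$. The same holds with $[\cdot]_+$ and lags $\ge 0$.

**(F2)** If $G\in\mathcal A_+$ and $\operatorname{Re}G>0$ on $\mathbb T$, then $1/G\in\mathcal A_+$.

**(F3)** For $b\in\mathcal A$, the Toeplitz operator $g\mapsto[bg]_+$ is Fredholm, on $\mathcal A_+$ or on $H^2$, exactly when $b$ has no zero on $\mathbb T$. Its index is then minus the winding number of $b$.

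We also use the elementary identity
$$\Big[\frac{b^*}{1-\alpha z}\Big]_+=\frac{b(\alpha)}{1-\alpha z}\qquad(b\text{ causal},\ |\alpha|<1).\tag{1}$$

## 3 The market and its adjustment process

### 3.1 Setup of the model

The model is that of [3]. Dividends are $\mu=M(z)\epsilon$ and noise trades are $q^{\rm NT}=N(z)\eta$. Their innovations $\epsilon$ and $\eta$ are independent standard Gaussian white noises. At time $t$ the insider knows both up to $t-1$. His estimate of the sum of present and future dividends is $f(z)\epsilon$, where $f_\tau=\sum_{j\ge\tau}M_j$ for $\tau\ge1$. Throughout we assume
$$f\in z\mathcal A_+,\qquad N\in\mathcal A_+,\qquad N_0>0.$$
Every such $f$ comes from some dividend process: take $M_\tau=f_\tau-f_{\tau+1}$ for $\tau\ge1$, and $M_0>2\|f\|_1$ so that $M$ is invertible.

A linear process is described by its pair of loadings on $(\epsilon,\eta)$. The insider's estimate is $F=(f,0)$ and the noise flow is $U=(0,N)$. The insider's trades are $X\in(z\mathcal A_+)^2$. The excess demand is $Q=U+X$, with spectral density $\Omega=Q\cdot Q^*$.

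**Informed trader.** Facing a propagator $G\in\mathcal A_+$, the insider earns $\langle X,F-GQ\rangle$ per period. His cost of trading is governed by
$$S=G+G^*=2\operatorname{Re}G.$$
If $S>0$, his best response is the unique solution of
$$\Pi[F-GQ-G^*X]=0,\qquad\text{equivalently}\qquad \Pi[SQ]=\Pi[F+G^*U].\tag{2}$$
This is also the receding-horizon strategy of [3, Sec. 3.3]. Indeed, conditioning (2) at each date $t'\ge t$ on the information held at $t$ gives the first-order conditions of the plan made at $t$.

If $S<0$ at some frequency, trades oscillating at that frequency earn unbounded profits. We then call $G$ *manipulable*, in the spirit of [10].

**Market maker.** Facing an order flow with $\Omega>0$, the market maker regresses the value on present and past flow. His new kernel $G'\in\mathcal A_+$ is the unique solution of
$$\langle F-G'Q,\,kQ\rangle=0\ \text{ for all causal }k,\qquad\text{equivalently}\qquad[\Omega G']_+=[fQ_1^*]_+.\tag{3}$$

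### 3.2 The solver

Let $\mathcal U$ be the open set of real $G\in\mathcal A_+$ for which $S>0$ on $\mathbb T$ and the best response has $\Omega>0$ on $\mathbb T$. Equations (2) and (3) define a smooth map $\Phi:\mathcal U\to\mathcal A_+$, $G\mapsto G'$. The solver of [3], without its lag cut-off, iterates $\Phi$ from a seed. We also consider the damped maps
$$\Phi_\theta=(1-\theta)\,\mathrm{id}+\theta\Phi,\qquad0<\theta\le1.$$

A *regular equilibrium* is a fixed point $G\in\mathcal U$. Its angle is $\phi=\max_{\mathbb T}|\arg G|<\pi/2$. Let $\mathsf J$ be the complexified derivative of $\Phi$ at $G$, and let $r_\theta$ be the spectral radius of $1-\theta+\theta\mathsf J$.

If $r_\theta<1$, then $\Phi_\theta$ is a local contraction in an equivalent norm, and we call $G$ *attracting*. If $r_\theta>1$, then $G$ is unstable in Lyapunov's sense, as is any fixed point of a $C^2$ map whose derivative has spectral radius above one [11, Thm 5.1.5].

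## 4 Stability of the linear equilibrium

### 4.1 Generic properties

Some intuition first. A small error $g$ at long lags makes the insider filter the order flow by roughly $1-g/S$. The market maker undoes this filter, and so commits the new error $(G/S)\,g$. This suggests looking at
$$a=\frac GS=\frac12+\frac i2\tan(\arg G),\qquad I_\phi:=a(\mathbb T)=\Big\{\frac12+\frac{iy}2:\ |y|\le\tan\phi\Big\}.$$
The endpoints of $I_\phi$ have modulus $1/(2\cos\phi)$, which exceeds one when $\phi>\pi/3$.

**Theorem 1.** *At every regular equilibrium,*
$$I_\phi\ \subset\ \operatorname{spec}\mathsf J\ \subset\ \Big\{\lambda:\ \operatorname{Re}\lambda\le\frac12,\ \ |\lambda|\le\frac1{2\cos^2\phi}\Big\}.\tag{4}$$
*Consequently, for $0<\theta\le1$,*
$$1-\theta+\frac{\theta^2}{4\cos^2\phi}\ \le\ r_\theta^2\ \le\ 1-\theta+\frac{\theta^2}{4\cos^4\phi}.\tag{5}$$
*The equilibrium is attracting if $\theta<4\cos^4\phi$ and unstable if $\theta>4\cos^2\phi$. In particular, it is attracting for the undamped solver if $\phi<\pi/4$.*

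Instability alone would leave open that a typical orbit makes an excursion and then converges. The next result excludes this and identifies what goes wrong.

**Theorem 2.** *Let $\mathcal C$ be the set of seeds whose orbit under $\Phi$ stays in $\mathcal U$ and converges in $\mathcal A_+$ to a regular equilibrium with $\phi>\pi/3$. Every point of $\mathcal C$, including such an equilibrium itself, is a limit of seeds whose orbit reaches a manipulable kernel in finitely many rounds. Hence $\mathcal C$ is nowhere dense among real kernels in $\mathcal A_+$.*

The proof is in Appendix A. Appendix C shows that the linear instability persists when the kernel is cut off at a large lag.

**Corollary (speed limits).** *At a regular equilibrium, $r_\theta\ge\sin\phi$ for every $\theta$. Moreover, every polynomial $P$ of degree at most $n$ with $P(1)=1$ satisfies $\|P(\mathsf J)\|\ge\tan^n(\phi/2)$.*

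The second bound applies to the linearisation of any scheme that evaluates $\Phi$ $n$ times and forms affine combinations with preassigned weights. This covers varying damping and momentum.

*Proof.* The left side of (5) is at least $1-\cos^2\phi$. For the second claim, take $\phi>0$. Bernstein's inequality says that a polynomial of degree $n$ bounded by $m$ on $[-1,1]$ is bounded at $w\in\mathbb C$ by $m\max_\pm|w\pm\sqrt{w^2-1}|^n$. The substitution $\lambda=\frac12+\frac i2w\tan\phi$ sends $\lambda=1$ to $w=-i\cot\phi$, where this maximum is $\cot^n(\phi/2)$. Thus $\|P(\mathsf J)\|\ge\max_{I_\phi}|P|\ge\tan^n(\phi/2)$. ∎

### 4.2 The linearised responses

Fix a regular equilibrium and put $\Delta=F-GQ-G^*X$. By (2), $\Delta$ is supported on lags $\le0$. A perturbation $g$ of the kernel changes the insider's trades by $D\in(z\mathcal A_+)^2$, where
$$\Pi[SD+gQ+g^*X]=0.\tag{6}$$
Differentiating (3) gives $[\Omega\,\mathsf Jg]_+=[(F-GQ)\cdot D^*-GD\cdot Q^*]_+$. Since $[\Delta\cdot D^*]_+=0$, this becomes
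$$[\Omega\,\mathsf Jg]_+=[G^*X\cdot D^*-GD\cdot Q^*]_+.\tag{7}$$
Pairing with a causal $k$, and reversing time in the first term on the right, we get
$$\langle(\mathsf Jg)Q,\,kQ\rangle=\langle GD,\ k^*X-kQ\rangle.\tag{8}$$
These formulas define $\mathsf J$ on $H^2$ as well.

**Lemma 1.** *Let $\tilde Q=(Q_1,\,-GQ_2/G^*)$. Then $|\tilde Q|^2=\Omega$, the difference $\tilde Q-X$ is supported on lags $\le0$, and*
$$\langle jQ,\,k^*\tilde Q\rangle=0\qquad\text{for all }j,k\in H^2.$$

*Proof.* The first claim is clear. Since $X_1=Q_1$, the definition of $\Delta$ gives
$$\tilde Q=X+(0,\Delta_2/G^*)=(F-GQ)/G^*-(\Delta_1/G^*,0).$$
The first expression and (F2) prove the second claim. For $j\in\mathcal A_+$, the second expression gives
$$\langle jQ,\tilde Q\rangle=\langle(j/G)Q,\,F-GQ\rangle-\langle jQ_1,\,\Delta_1/G^*\rangle.$$
The first term vanishes by (3). The second vanishes because its two factors have disjoint lags. Now replace $j$ by the causal function $j\,\overline{k^*}$, and extend by density. ∎

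Taking $j=z^\tau$ with $\tau\ge1$, and $k=1$, we obtain
$$\Pi[X\cdot Q^*]=0.\tag{9}$$
Past order flow does not predict the insider's trades. This is the familiar inconspicuousness property of Kyle models [4, 8].

### 4.3 Proof of Theorem 1

We proceed in three steps: i) we find the essential spectrum, ii) we bound the real part of the eigenvalues, and iii) we bound their modulus.

**i)** Let $b\in\mathcal A$. On causal $g$, the maps $g\mapsto[bg^*]_+$ and $g\mapsto bg-[bg]_+$ have finite rank when $b$ is a trigonometric polynomial. They are therefore compact in general, in both norms, and the same holds with $\Pi$ in place of $[\cdot]_+$.

By (F1) and (6), $D=-gQ/S$ up to a compact operator. By (F1) and (7),
$$\mathsf Jg=[ag]_++\mathsf Kg\qquad\text{with }\mathsf K\text{ compact}.\tag{10}$$
By (F3), $\mathsf J-\lambda$ is not Fredholm for $\lambda\in I_\phi$, and is Fredholm of index zero otherwise. So the spectrum consists of $I_\phi$ and of eigenvalues. The points of $I_\phi$ satisfy the bounds in (4).

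The spectrum is the same on $\mathcal A_+$ and on $H^2$. Indeed, for $\lambda\notin I_\phi$, injectivity on $H^2$ implies injectivity on $\mathcal A_+$. Conversely, surjectivity on $\mathcal A_+$ implies that the range in $H^2$ is dense, as well as closed.

**ii)** Let $\mathsf Jg=\lambda g$ with $g\ne0$. Put $k=g/G$ and
$$\Gamma=\int G|k|^2\Omega,\qquad \mathcal E=\langle SD,D\rangle,\qquad Z=\langle SD,kQ\rangle.$$
Then $\operatorname{Re}\Gamma>0$, and $|Z|^2\le2\mathcal E\operatorname{Re}\Gamma$ by the Cauchy–Schwarz inequality. Pairing (6) with $D$ gives
$$\langle GD,k^*X\rangle=\langle D,g^*X\rangle=-\mathcal E-\langle G^*D,kQ\rangle.$$
Hence (8) reads $\lambda\Gamma=-\mathcal E-Z$. With $x=\sqrt{\mathcal E\operatorname{Re}\Gamma}/|\Gamma|$, we conclude that
$$\operatorname{Re}\lambda\le-x^2+\sqrt2\,x\le\tfrac12.$$

**iii)** Suppose also that $\lambda\ne0$. Put $Y=-GD$, which is supported on lags $\ge1$ and is nonzero by (8). The subspaces $\{kQ:k\in H^2\}$ and $\{k^*\tilde Q:k\in H^2\}$ are closed because $\Omega>0$, and orthogonal by Lemma 1. Let $g_1Q$ and $g_2^*\tilde Q$ be the projections of $Y$ onto them. Since $\Omega^*=\Omega$,
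$$\int\big(|g_1|^2+|g_2|^2\big)\Omega\le\|Y\|_2^2.$$
By Lemma 1, $\langle Y,k^*X\rangle=\langle Y,k^*\tilde Q\rangle$ for causal $k$. So (8) says that $\lambda g=g_1-g_2$, and pairing (6) with $Y$ gives
$$\int\frac SG\,|Y|^2=\int g\,\overline{(g_1+g_2)}\,\Omega.$$
Now $\operatorname{Re}(S/G)=2\cos^2(\arg G)\ge2\cos^2\phi$. Multiplying by $\lambda$, we find
$$2\cos^2\phi\;|\lambda|\,\|Y\|_2^2\le\int|g_1-g_2|\,|g_1+g_2|\,\Omega\le\|Y\|_2^2.$$
This proves (4).

Finally, $\operatorname{Re}\lambda\le\frac12$ implies $|1-\theta+\theta\lambda|^2\le1-\theta+\theta^2|\lambda|^2$, with equality on $I_\phi$. This gives (5). ∎

## 5 Relation with existing models

### 5.1 Kyle model

In [5] the iteration acts on Kyle's finitely many coefficients, and stability depends only on the number of trading dates. Here the whole kernel is re-estimated, and there are infinitely many dates. Stability is nevertheless possible, and it depends on the memory of the inputs.

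The bound $\operatorname{Re}\lambda\le\frac12$ has two further consequences. First, every regular equilibrium is locally exponentially stable for the flow $\dot G=\Phi(G)-G$. It is thus expectationally stable in the sense of [1]. Second, $1\notin\operatorname{spec}\mathsf J$. By the implicit function theorem, a regular equilibrium persists under small changes of $(f,N)$ in $\mathcal A$. In particular, the stable and unstable examples of Section 6 extend to open sets of markets, which include correlated noise.

### 5.2 Propagator model

Diffusive prices are obtained in [3, Sec. 5.2] by making dividends slow. We show that this forces a large angle. The proof does not require solving for the equilibrium.

**Theorem 3.** *Let dividends be AR(1) with autocorrelation $\alpha\in(0,1)$. Suppose that, for some $C$ and some $\gamma\in(0,1]$,*
$$|N(z)|\le C\,N_0\,|1-z|^{-(1-\gamma)/2}\quad\text{on }\mathbb T.\tag{11}$$
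*Then every regular equilibrium satisfies*
$$\phi\ge(1+\gamma)\frac\pi4-o(1)\qquad\text{as }\alpha\to1,$$
*with an error that depends only on $\alpha$, $C$ and $\gamma$. If $\gamma>1/3$ and $\alpha$ is close enough to one, the seeds from which the undamped solver converges to a regular equilibrium are therefore nowhere dense.*

Any fixed $N\in\mathcal A_+$ satisfies (11) with $\gamma=1$, so that $\phi\to\pi/2$. Smaller $\gamma$ allows the memory of the noise to grow with that of the dividends. For example, $N=(1-\rho z)^{-(1-\gamma)/2}$ satisfies (11) uniformly in $\rho\in(0,1)$, and its autocovariance decays as $\tau^{-\gamma}$ up to an arbitrarily distant cut-off. The order flow exponent measured in [12] is about $0.7$, for which the limiting bound is $76.5^\circ$.

*Proof.* Factor $\Omega=WW^*$ as in (F1). Here $f$ is a multiple of $z/(1-\alpha z)$. By (3) and (1), $GW=[fQ_1^*/W^*]_+$ is a multiple of $1/(1-\alpha z)$. Hence
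$$\frac{G(\alpha)}{G_0}\cdot\frac{W(\alpha)}{W_0}=\frac1{1-\alpha^2}.\tag{12}$$

By (9), $\Omega-NQ_2^*$ is supported on lags $\le0$. Dividing by $W^*$ gives $W=W_0+\Pi[NQ_2^*/W^*]$. The causal function $Q_2/W$ is bounded by one, and evaluating it at zero gives $N_0\le W_0$. Put $\beta=(1-\gamma)/2$ and use $|1-\alpha z|\ge\max(1-\alpha,\,|1-z|/2)$. We obtain
$$\frac{W(\alpha)}{W_0}\le1+\frac1{N_0}\int\frac{|N|}{|1-\alpha z|}\le C'(1-\alpha)^{-\beta}\log\frac2{1-\alpha},$$
where $C'$ depends only on $C$ and $\gamma$.

If $\phi>0$, then $G^{\pi/(2\phi)}$ has positive real part in the disc, and Harnack's inequality gives
$$\frac{G(\alpha)}{G_0}\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^{2\phi/\pi}.$$
This also holds if $\phi=0$, since $G$ is then constant. Inserting both bounds in (12) yields $2\phi/\pi+\beta\ge1-o(1)$. The last claim follows from Theorem 2. ∎

## 6 Markovian case and sharpness of the angles

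### 6.1 Equilibria with uncorrelated noise

**Lemma 2.** *Let $G\in\mathcal A_+$ be real, with $G_0=1$ and $S>1$. Factor $S=HH^*$ and $S-1=BB^*$ as in (F1), and let $\Theta$ be a finite Blaschke product with real coefficients. Put*
$$Q=\Big(\frac{z\Theta B}H,\ \frac1H\Big),\qquad N=\frac1{H_0},\qquad f=\Pi[SQ_1].$$
*Then $G$ is a regular equilibrium of the market $(f,N)$, with order flow $Q$ and $\Omega=1$.*

*Proof.* The lag-zero coefficient of $Q$ is $(0,N)$. The first component of (2) is the definition of $f$. The second reads $\Pi[H^*]=\Pi[G^*N]$, and both sides vanish. Clearly $\Omega=1$. Finally, $Q_1^*$ has only negative lags, so $[fQ_1^*]_+=[SQ_1Q_1^*]_+=[S-1]_+=G$. This is (3). ∎

### 6.2 The angle of 60° is sharp

Take $G=1/(1-\alpha z)$ with $0<\alpha<1$, and $\Theta=1$. The angle is $\phi=\arcsin\alpha$. The rational function $S$ vanishes at $\xi=(1-\sqrt{1-\alpha^2})/\alpha\in(0,\alpha)$, and
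$$H\propto\frac{1-\xi z}{1-\alpha z},\qquad B\propto\frac1{1-\alpha z}.$$
By (1), $f=\Pi[zBH^*]$ is a multiple of $z/(1-\alpha z)$. This is the market with AR(1) dividends and uncorrelated noise, whose exponential propagator was found in [3, App. B.1]. Rescaling $f$ or $N$ only conjugates $\Phi$ by a scalar, so the normalisation loses nothing.

**Theorem 4.** *At this equilibrium, $\operatorname{spec}\mathsf J=I_\phi\cup\{0\}$, and the lower bound in (5) is an equality for every $\theta$. For the undamped solver, the equilibrium is attracting if $\alpha<\sqrt3/2$, and its basin is nowhere dense if $\alpha>\sqrt3/2$.*

*Proof.* Since $U$ is constant, we may replace $X$ by $Q$ in (6) and (7). Thus
$$\mathsf Jg=[G^*m^*-Gm]_+,\qquad m=D\cdot Q^*.$$
This has no lag-zero term. So $0$ is in the spectrum, and an eigenvector $g$ with eigenvalue $\lambda\ne0$ has $g_0=0$.

For such a $g$, let $d\in z\mathcal A_+$ solve $\Pi[Sd]=-g$. We claim that $D=dQ$. By (1), the part of $Sd$ at lags $\le0$ is $d(\alpha)G^*$, so $g=-Sd+d(\alpha)G^*$. The function $y=Sd+g+g^*$ therefore satisfies
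$$y^*=d(\alpha)G+g=\big(d(\alpha)-d\big)S.$$
The middle expression shows that $y^*$ is causal. After multiplication by $z-\alpha$ the identity extends to the disc, and gives $y^*(\xi)=0$.

Each component of $Q$ is a constant plus a multiple of $z/(1-\xi z)$. By (1), $\Pi[yQ]=0$. This is (6) for $D=dQ$, which proves the claim.

It follows that $m=d$ and $\lambda g=-Gd$. Pairing with $d$ gives
$$\lambda=\frac{\int a\,S|d|^2}{\int S|d|^2}\in I_\phi.$$
The remaining statements follow from the computation leading to (5), and from Theorem 2. ∎

Every angle in $(0,\pi/3)$ thus occurs at an attracting equilibrium. In terms of the dividend timescale $\tau_\mu=-1/\log\alpha$, the threshold is $2/\log(4/3)\approx6.95$ trading periods. Beyond it the best damping is $\theta=2(1-\alpha^2)$, with $r_\theta=\alpha$. At that rate, reducing the error by a factor $e$ takes $\tau_\mu$ rounds.

### 6.3 The angle of 45° is sharp

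Theorem 4 might suggest that $60^\circ$ is always the threshold. It is not. The factor $\Theta$ in Lemma 2 changes the timing of the insider's information, while leaving the joint law of prices and order flow unchanged. It can nonetheless create an unstable eigenvalue.

**Theorem 5.** *For every $\phi\in(\pi/4,\pi/2)$ there is a market with uncorrelated noise that has a regular equilibrium with angle $\phi$, a completely monotone propagator, and $r_1>1$.*

The construction is in Appendix B.

## 7 Conclusion

For regular equilibria of the stationary Kyle model, alternating best responses converge locally below $45^\circ$ and have a nowhere dense basin above $60^\circ$. Examples show that no better criterion in terms of the angle is possible, apart from the two boundary values, which we have not decided. Slow AR(1) dividends put the market above $60^\circ$ for any fixed noise. There the equilibrium can still be learned locally, provided the market maker moves only part of the way towards each new estimate.

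These results concern the adjustment process. They do not question the Markovian solutions of [3], nor exclude other methods of computing equilibria. We have not shown that every market has a regular equilibrium, and non-summable kernels lie outside our setting. It would be interesting to know whether the damped process converges from distant seeds.

## Appendix A. Breakdown above 60°

We prove Theorem 2 in three steps: i) we introduce perturbations confined to a narrow frequency band, ii) we show that $\Phi$ acts on them through a map of the plane, and iii) we show that almost every orbit of this map leaves its domain.

**i) Narrow-band perturbations.** Fix $\zeta\in\mathbb T\setminus\{\pm1\}$. For small $\delta>0$ put
$$\kappa=\frac{\delta\bar\zeta z}{1-(1-\delta)\bar\zeta z},\qquad\kappa'=\frac{\delta\zeta z}{1-(1-\delta)\zeta z}.\tag{13}$$
Both have norm one in $\mathcal A$. Write $\simeq$ when a difference tends to zero in $\mathcal A$ as $\delta\to0$. We have:

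- **(a)** For fixed $b\in\mathcal A$, $b\kappa\simeq b(\zeta)\kappa$ and $b\bar\kappa\simeq b(\zeta)\bar\kappa$. The same holds for $\kappa'$ with $\bar\zeta$.
- **(b)** The product of $\kappa$ or $\bar\kappa$ with $\kappa'$ or $\bar\kappa'$ is $\simeq0$.
- **(c)** $2\kappa\bar\kappa\simeq\kappa+\bar\kappa$.

Indeed, $\|(z-\zeta)\kappa\|_1=\|(z-\zeta)\bar\kappa\|_1=2\delta$. This gives (a) for trigonometric polynomials, and then for all $b$ by density. A product in (b) is $\simeq0$ after multiplication by either $z-\zeta$ or $z-\bar\zeta$, and these differ by a nonzero constant. Property (c) follows from the identity $(2-\delta)\kappa\bar\kappa=\delta+(1-\delta)(\kappa+\bar\kappa)$.

For $u\in\mathbb C$ define
$$h[u]=(1+2u\kappa)(1+2\bar u\kappa'),\qquad\Lambda[u]=4\operatorname{Re}(u\kappa+\bar u\kappa').$$
The kernel $h[u]$ is real and causal, with lag-zero coefficient one. If $u$ lies in $\mathcal H=\{\operatorname{Re}u>-\frac12\}$, then $1/h[u]$ stays bounded in $\mathcal A_+$ as $\delta\to0$, because
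$$\frac1{1+2u\kappa}=1-\frac{2u\delta\bar\zeta z}{1-\big(1-\delta(1+2u)\big)\bar\zeta z}.$$

Let $\psi(u)=u+|u|^2$. It maps $\mathcal H$ diffeomorphically onto the parabolic region
$$\mathcal P=\{x+iy:\ x>y^2-\tfrac14\}.$$
For $G\in\mathcal U$, $a=G/S$ and fixed $b\in\mathcal A$, properties (a)–(c) give
$$|h[u]|^2\simeq1+\Lambda[\psi(u)],\qquad2\operatorname{Re}\big(Gh[u]\big)\simeq S\,\big(1+\Lambda[a(\zeta)u]\big),\qquad\Pi\big[\overline{h[u]}\,b\big]\simeq\Pi b.\tag{14}$$

**ii) One round.** The next lemma does not require $G$ to be an equilibrium.

**Lemma 3.** *Let $G\in\mathcal U$, and let $G^\delta\simeq G\,h[u]$ be real causal kernels.*

1. *If $a(\zeta)u=\psi(v)$ with $v\in\mathcal H$, then $G^\delta\in\mathcal U$ for small $\delta$, and $\Phi(G^\delta)\simeq\Phi(G)\,h[v]$.*
2. *If $a(\zeta)u$ lies outside the closure of $\mathcal P$, then $G^\delta$ is manipulable for small $\delta$.*

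*Proof.* Let $S^\delta=2\operatorname{Re}G^\delta$.

(1) Write $h=h[v]$ and $S=HH^*$. By (14), $S^\delta\simeq|Hh|^2$, and $(Hh)^{\pm1}$ are bounded in $\mathcal A_+$. For small $\delta$ we therefore have $S^\delta>0$. By (F1) and a Neumann series, the operators $x\mapsto\Pi[S^\delta x]$ on $z\mathcal A_+$ have uniformly bounded inverses.

Let $Q$ and $Q^\delta$ be the order flows induced by $G$ and $G^\delta$. Then $Q/h$ has the same lag-zero coefficient as $Q^\delta$. By (14) and (2),
$$\Pi[S^\delta Q/h]\simeq\Pi[\bar hSQ]\simeq\Pi[SQ]=\Pi[F+G^*U]\simeq\Pi[F+(G^\delta)^*U]=\Pi[S^\delta Q^\delta].$$
Hence $hQ^\delta\to Q$. In particular $Q^\delta$ has a strictly positive spectral density for small $\delta$, so $G^\delta\in\mathcal U$.

By continuity, the regression (3) on the flow $hQ^\delta$ gives a kernel $K^\delta\to\Phi(G)$. Since $h$ is causally invertible, the regression on $Q^\delta$ gives exactly $K^\delta h$.

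(2) Write $a(\zeta)u=x+iy$. At $z=\zeta e^{i\delta s}$, with $s\in\mathbb R$ fixed, we have $\kappa\to1/(1-is)$ and $\kappa'\to0$. By (14),
$$\frac{S^\delta(z)}{S(\zeta)}\longrightarrow1+4\operatorname{Re}\frac{x+iy}{1-is}.$$
The infimum of the right side over $s$ is $1+2x-2\sqrt{x^2+y^2}$. It is negative when $x<y^2-\frac14$. ∎

**iii) The planar map.** We use an expanding measure, in the manner of the Bendixson–Dulac criterion.

**Lemma 4.** *Let $a_n\ne0$ be complex numbers with $\lim|a_n|>1$. Define $u_{n+1}=\psi^{-1}(a_nu_n)\in\mathcal H$ as long as $a_nu_n\in\mathcal P$. For almost every $u_0\in\mathbb C$, some $a_nu_n$ lies outside the closure of $\mathcal P$.*

*Proof.* Each step is a diffeomorphism between open sets, so only a null set of orbits lands on $\partial\mathcal P$. It remains to show that the set $E$ of starting points with an infinite orbit is null. Discarding finitely many steps, we may assume $|a_n|\ge1+\varepsilon_0$ for all $n$.

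Fix $0<\varepsilon<\varepsilon_0$ and let $E_\varepsilon=E\cap\{|u|\ge\varepsilon\}$. We have $|\psi(u)|=|u|\,|1+u|$, so $|u_{n+1}|<\varepsilon$ implies $|u_n|<\varepsilon$. Orbits starting in $E_\varepsilon$ thus stay in $\{|u|\ge\varepsilon\}$.

Let $\nu$ be the measure with density $|u|^{-2}$. It is invariant under multiplication by $a_n$. The Jacobian determinant of $\psi$ is $1+2\operatorname{Re}u$. Hence the injective map $u_n\mapsto u_{n+1}$ expands $\nu$ by the factor
$$\frac{|1+u_{n+1}|^2}{1+2\operatorname{Re}u_{n+1}}=1+\frac{|u_{n+1}|^2}{1+2\operatorname{Re}u_{n+1}}\ge1+\frac{\varepsilon^2}{1+2\varepsilon}.$$
The $n$-th image of $E_\varepsilon$, multiplied by $a_n$, lies in $\mathcal P\cap\{|u|\ge\varepsilon\}$. This set has finite $\nu$-measure, because the width of $\mathcal P$ grows only as $\sqrt x$. Letting $n\to\infty$ gives $\nu(E_\varepsilon)=0$, and $\varepsilon$ is arbitrary. ∎

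*Proof of Theorem 2.* Let $G^{(0)}\in\mathcal C$, with orbit $G^{(n)}\to G$. Choose $\zeta$ with $|\arg G(\zeta)|=\phi$. It is not $\pm1$, where $G$ is positive. The numbers $a_n=G^{(n)}(\zeta)/S^{(n)}(\zeta)$ have real part $\frac12$, and $|a_n|\to1/(2\cos\phi)>1$.

By Lemma 4 there is an arbitrarily small $u_0$ whose orbit exits at some finite step $n$. The seed $G^{(0)}h[u_0]$ is within $4(|u_0|+|u_0|^2)\|G^{(0)}\|_1$ of $G^{(0)}$, for every $\delta$. Apply part 1 of Lemma 3 $n$ times, and then part 2. For small $\delta$, the orbit of this seed stays in $\mathcal U$ before round $n$, and is manipulable at round $n$.

The seeds that reach a manipulable kernel form an open set disjoint from $\mathcal C$. We have shown that $\mathcal C$ lies in its boundary, and the boundary of an open set is nowhere dense. ∎

## Appendix B. Instability above 45°

We prove Theorem 5 in three steps: i) we choose the propagator, ii) we compute the effect of a narrow-band factor $\Theta$, and iii) we locate the new eigenvalue.

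**i) The propagator.** For $\sin\phi<\rho<1$ put
$$G=(1-\rho z)^{-p},\qquad p=\frac\phi{\arcsin\rho}\in(0,1).$$
This is the average of $1/(1-x\rho z)$ over a $\mathrm{Beta}(p,1-p)$ variable $x$. So $G$ is completely monotone, $G_0=1$ and $S>1$, and Lemma 2 applies. Its angle is $\phi$. It is attained at a point $\zeta$ with $\operatorname{Re}\zeta=\rho$, where $S(\zeta)=2\cos\phi\,(1-\rho^2)^{-p/2}$. Put
$$A=a(\zeta),\qquad\chi=1-\frac1{S(\zeta)},\qquad\lambda_*=A-\chi\bar A.$$
As $\rho\to1$, we have $\chi\to1$ and $|\lambda_*|\to\tan\phi>1$. Fix $\rho$ such that $|\lambda_*|>1$.

Let $Q$ and $\mathsf J_0$ be the order flow and the derivative for $\Theta=1$, and note that $|Q_1(\zeta)|^2=\chi$. If $\mathsf J_0$ has spectral radius above one, we are done. Assume that it does not.

**ii) The factor $\Theta$.** Let $\mathsf J_\delta$ be the derivative for $\Theta=\vartheta\vartheta'$, where
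$$\vartheta=\frac{1-\delta-\bar\zeta z}{1-(1-\delta)\bar\zeta z}$$
and $\vartheta'$ has $\zeta$ in place of $\bar\zeta$. By step i) of Section 4.3 we may work in $H^2$. Below, $o(1)$ refers to the $L^2$ norm or the operator norm as $\delta\to0$.

Since $U$ is constant and $\Omega=1$, equations (6) and (8) give
$$\mathsf J_0=\sum_{i=1,2}(\mathsf C_i^-)^\dagger\,\mathsf V\,\mathsf C_i^+,\qquad\mathsf C_i^\pm g=\Pi[(g\pm g^*)Q_i],\qquad\mathsf Vy=\frac GH\,\Pi\Big[\frac y{H^*}\Big].$$
The operator $\mathsf V$ acts on $zH^2$ and differs from $y\mapsto\Pi[ay]$ by a compact operator. Replacing $Q_1$ by $\Theta Q_1$ changes only $\mathsf C_1^\pm$, which becomes
$$\Theta\,\mathsf C_1^\pm\pm\mathsf E,\qquad\mathsf Eg=\Pi\big[\Theta\,(1-\Pi)(g^*Q_1)\big].$$
The range of $\mathsf E$ lies in $zH^2\ominus\Theta zH^2$. This space is spanned by the unit vectors $n=\kappa/\|\kappa\|_2$ and $n'=\kappa'/\|\kappa'\|_2$, with $\kappa,\kappa'$ as in (13).

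The densities $|n|^2$ and $|n'|^2$ are Poisson kernels that concentrate at $\zeta$ and $\bar\zeta$. So $n$ and $n'$ tend weakly to zero, $\langle n,n'\rangle\to0$, and
$$\mathsf Vn=An+o(1),\qquad\mathsf V^\dagger n=\bar An+o(1),\qquad\mathsf J_0n=An+o(1).\tag{15}$$
The same holds for $n'$ with $A$ and $\bar A$ exchanged. As $\Theta^\dagger n=\Theta^\dagger n'=0$, both $\Theta^\dagger\mathsf V\mathsf E$ and $\mathsf E^\dagger\mathsf V\Theta$ are $o(1)$.

Also $\Theta^\dagger\mathsf V\Theta=\mathsf V+o(1)$. The Toeplitz part is unchanged because $|\Theta|=1$. The compact part converges in norm because $\Theta\to1$ boundedly almost everywhere. Therefore
$$\mathsf J_\delta=\mathsf J_0-\mathsf E^\dagger\mathsf V\mathsf E+o(1).$$

A direct computation gives $\bar\vartheta n=-\bar\zeta z\,(n')^*$, and $\vartheta'\to1$ uniformly near $\zeta$. Hence
$$\langle\mathsf Eg,n\rangle=\langle g^*,\,\bar Q_1\bar\Theta n\rangle=-Q_1(\zeta)\,\langle g,n'\rangle+o(1)\|g\|_2,$$
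and symmetrically for $\langle\mathsf Eg,n'\rangle$. Let $\mathsf P$ and $\mathsf P'$ be the orthogonal projections onto $n$ and $n'$. Using (15), we arrive at
$$\mathsf J_\delta=\mathsf J_0-\chi\bar A\,\mathsf P-\chi A\,\mathsf P'+o(1).\tag{16}$$

**iii) The eigenvalue.** By (15) and (16), $\mathsf J_\delta n=\lambda_*n+o(1)$. Since $\mathsf J_\delta$ need not be normal, this alone does not locate its spectrum.

Take a closed disc centred at $\lambda_*$ that lies in $\{|\lambda|>1\}$ and excludes $\bar\lambda_*$. It avoids the spectrum of $\mathsf J_0$, and hence $A$ and $\bar A$. Uniformly on its boundary,
$$(\lambda-\mathsf J_0)^{-1}(\lambda-\mathsf J_\delta)=(1-\mathsf P-\mathsf P')+\frac{\lambda-\lambda_*}{\lambda-A}\,\mathsf P+\frac{\lambda-\bar\lambda_*}{\lambda-\bar A}\,\mathsf P'+o(1).$$
Both coefficients are bounded away from zero there, and $\mathsf P\mathsf P'=o(1)$. So $(\lambda-\mathsf J_\delta)^{-1}$ is bounded on the boundary, uniformly for small $\delta$.

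If $\mathsf J_\delta$ had no spectrum in the disc, the maximum principle would give the same bound at $\lambda_*$. For small $\delta$ this contradicts $(\lambda_*-\mathsf J_\delta)n=o(1)$. Hence $\mathsf J_\delta$ has spectral radius above one. ∎

## Appendix C. Finite cut-off

Let $\mathsf P_T$ retain the lags $0,\dots,T-1$. We model a cut-off by the map $\mathsf P_T\Phi$. The further truncations that an implementation makes within a round are not modelled.

**Proposition.** *Suppose that fixed points $G^T$ of $\mathsf P_T\Phi$ converge in $\mathcal A_+$ to a regular equilibrium with angle $\phi$. Then the spectral radii of their $T\times T$ Jacobian matrices $\mathsf J_T$ have lower limit at least $1/(2\cos\phi)$.*

*Proof.* Fix $\varepsilon>0$. By (10), for large $T$ the matrix $\mathsf J_T$ is the sum of the Toeplitz matrix of $a$, a matrix of bounded rank and norm, and a matrix of norm at most $\varepsilon$. A trace is bounded by the rank times the operator norm. Hence, for each $m$, $T^{-1}\operatorname{tr}\mathsf J_T^m$ has the same limit as for the Toeplitz matrices. That limit is $\int a^m$, by direct computation for trigonometric polynomials and then by approximation.

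If the spectral radii are at most $R$ along a subsequence, then $|\int a^m|\le R^m$ for all $m$. The Cauchy transform $\int(\lambda-a)^{-1}$ then extends analytically to $|\lambda|>R$. By Stieltjes inversion, the distribution of $a$ has no mass there. Its support is $I_\phi$, so $R\ge1/(2\cos\phi)$. ∎
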